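# A Tracy–Widom Wilks Theorem for the Dimension of Random Dot Product Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the null distribution of the likelihood ratio statistic for the latent dimension of a dense random dot product graph on $n$ vertices. Let $\Lambda$ be twice the gain in maximized Bernoulli log-likelihood when the dimension is raised from its true value $d$ to $d+1$. About $n$ parameters are added, but $\Lambda$ is far from $\chi^2_n$. We prove that $(\Lambda-2n)/(2n^{1/3})$ converges to the Tracy–Widom law. The centering, the scale and the limit are free of the latent positions, which may all be distinct. Both maxima are global and involve no tuning. We also show that, up to a negligible error, $\Lambda$ can be computed from one eigenvalue of a rescaled residual matrix of the one-step estimator. This gives a test of dimension with universal critical values and identifies the critical penalty for dimension selection. Akaike's penalty is exactly critical: applied sequentially, it selects the true dimension with probability tending to about $0.83$.

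*Keywords:* Dimension selection; Likelihood ratio test; Matrix scaling; One-step estimator; Wilks phenomenon.

## 1 Introduction

Many analyses of network data start by representing each vertex as a point in a Euclidean space. The random dot product graph (Young and Scheinerman, 2007) is the basic model behind this practice. Vertex $i$ has a latent position in $\mathbb R^d$, and two vertices are joined with probability equal to the inner product of their positions. The model contains the positive semidefinite stochastic block models and their degree-corrected and mixed-membership versions. Athreya et al. (2018) survey the spectral methods usually used to fit it.

Xie and Xu (2019) showed that these methods lose information by ignoring the Bernoulli likelihood. One scoring step from the spectral embedding gives each vertex the covariance of an oracle that knows all other positions. Xie (2021) extended this to sparser graphs. Wu and Xie (2022) introduced a surrogate likelihood and asked how the exact likelihood behaves. Li et al. (2023) and Tian et al. (2026) developed maximum likelihood theory for related latent space models. These limit theorems concern a correctly specified dimension. In their data analysis, Xie and Xu choose $d$ from a scree plot, and Taing and Levin (2026) study the consequences of a wrong choice.

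What does the likelihood say about $d$? The natural statistic is twice the log-likelihood ratio between dimensions $d+1$ and $d$, denoted $\Lambda_d$. Classical theory does not apply to it. The number of parameters grows with $n$, the likelihood is not concave, and the Fisher information for the extra coordinate vanishes under the null. In this paper we prove that, for dense graphs,
$$\frac{\Lambda_d-2n}{2n^{1/3}}\ \overset{\mathcal L}{\to}\ \mathrm{TW}_1 .$$
Wilks's chi-square approximation therefore has the wrong center, scale and shape. However, the property that Fan et al. (2001) call the Wilks phenomenon survives: the null limit does not depend on the nuisance parameters. We also show that the one-step estimator yields an equivalent statistic at the cost of one more eigenvalue computation.

The closest earlier results are of three kinds.

- Bickel and Sarkar (2016) and Lei (2016) obtained Tracy–Widom limits for spectral residual statistics under Erdős–Rényi and block model nulls. Han et al. (2023) test the rank in more general models by subsampling residuals.
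- Yan et al. (2023) proved Wilks theorems for the $\beta$-model, where the likelihood is concave. Wang and Bickel (2017) studied penalized likelihood selection of block models.
- In fixed dimension, rank hypotheses are known to give eigenvalue limits (Haberman, 1981; Drton, 2009). Nadler (2010) analyzed Akaike's criterion through the Tracy–Widom law in a Gaussian model whose likelihood is maximized by an eigendecomposition.

Our likelihood has no such explicit maximizer. To our knowledge, no limit law for $\Lambda_d$ was known.

The argument uses several existing ideas. Matrix scaling was used to standardize heteroscedastic noise by Landa et al. (2022); here we show that the likelihood performs this scaling by itself. Second-order expansions in the score matrix are standard in low-rank estimation (Lesieur et al., 2015). We also use an inequality of Lehner (1999), the gauge symmetry of spin glasses, and Lindeberg's method for free energies (Chatterjee, 2005).

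Section 2 sets up the model and explains the constant $2n$. Section 3 states the main theorem. Section 4 treats computation and dimension selection, and Section 5 discusses limitations. The proofs are in the appendices.

**Notations:** $\|\cdot\|$ is the Euclidean norm of a vector or an $n\times d$ array, and the spectral norm of a square matrix or operator. The Frobenius norm is $\|\cdot\|_{\mathrm F}$, and $\langle\cdot,\cdot\rangle$ is the corresponding inner product. The symbol $\circ$ denotes the entrywise product. Powers and reciprocals of vectors are entrywise. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

## 2 Preliminaries

### 2.1 Background on random dot product graphs

Let $X_0=[x_{01},\dots,x_{0n}]^{\mathrm T}\in\mathbb R^{n\times d}$ be deterministic, possibly changing with $n$, and put $P=X_0X_0^{\mathrm T}$. We write $A\sim\mathrm{RDPG}(X_0)$ if $A$ is symmetric and hollow, with independent $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ for $i<j$. We assume that $d\ge1$ and $\delta>0$ are fixed and
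$$\delta\le P_{ij}\le1-\delta\quad(1\le i,j\le n),\qquad n^{-1}X_0^{\mathrm T}X_0\succeq\delta I_d. \tag{2.1}$$
The model of dimension $k$ is the compact set
$$\Theta_k=\{Y\in\mathbb R^{n\times k}:0\le y_i^{\mathrm T}y_j\le1\text{ for all }1\le i,j\le n\}.$$
Define
$$\ell_A(Y)=\sum_{i<j}\{A_{ij}\log y_i^{\mathrm T}y_j+(1-A_{ij})\log(1-y_i^{\mathrm T}y_j)\},\qquad
\Lambda_k=2\Big(\max_{\Theta_{k+1}}\ell_A-\max_{\Theta_k}\ell_A\Big).$$
The maxima are attained by upper semicontinuity.

The information in the pair $(i,j)$ is $w_{ij}=\{P_{ij}(1-P_{ij})\}^{-1}$. By Sinkhorn (1964), there is a unique positive vector $q$ such that
$$S_{ij}=q_iw_{ij}q_j/n \tag{2.2}$$
is doubly stochastic. Since $q_i^{-1}=n^{-1}\sum_jw_{ij}q_j$ and $w_{ij}\asymp1$, we have $q_i\asymp1$. The *scaled score matrix* is
$$H_{ij}=(q_iq_j/n)^{1/2}w_{ij}(A_{ij}-P_{ij})\quad(i\ne j),\qquad H_{ii}=0. \tag{2.3}$$
Its off-diagonal entries have mean zero and variance $S_{ij}$.

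### 2.2 Motivation: Adding one coordinate to known latent positions

Keep $X_0$ fixed and append the coordinate $n^{-1/4}q_i^{1/2}u_i$ to vertex $i$. The log-likelihood changes by exactly $\sum_{i<j}\log(1+H_{ij}u_iu_j)$. A formal second-order expansion, with $H_{ij}^2$ replaced by its mean, gives the left side of the following identity. For $u\neq 0$ and $m=2/(Su^2)$,
$$\tfrac12u^{\mathrm T}Hu-\tfrac14(u^2)^{\mathrm T}Su^2=n-\tfrac12u^{\mathrm T}\{\operatorname{diag}(1/m+Sm)-H\}u. \tag{2.4}$$
For every fixed positive $m$, Lehner's inequality says that the matrix in braces is nearly positive semidefinite. This suggests a maximal gain of $n$, whatever $P$ is. The leading eigenvector of $H$, scaled to squared length $n\lambda_1(H)$, gives about $n\lambda_1(H)^2/4$, and $\lambda_1(H)\approx2$.

This calculation is only a guide. It ignores the refitting of $X_0$, and the natural bound on the discarded terms is of order $n^{1/2}$, which exceeds the fluctuations we wish to identify.

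## 3 The Limit Law of the Likelihood Ratio

Let $F_1$ be the distribution function of the Tracy–Widom law $\mathrm{TW}_1$.

**Theorem 1.** *Let $A\sim\mathrm{RDPG}(X_0)$ and assume (2.1). Then*
$$\Lambda_d=\frac n2\lambda_1(H)^2+o_{\mathbb P}(n^{1/3}),\qquad\text{and}\qquad
\mathbb P\left(\frac{\Lambda_d-2n}{2n^{1/3}}\le t\right)\to F_1(t)\quad\text{for every }t\in\mathbb R.$$

Thus the test that rejects when $\Lambda_d>2n+2n^{1/3}F_1^{-1}(1-\alpha)$ has asymptotic level $\alpha$. The theorem holds along every sequence satisfying (2.1), so the level is uniform over that class.

**Remark 1.** The same conclusion holds for any smaller parameter spaces that contain rotations of all arrays whose rows are uniformly close to those of $X_0$ and $[X_0,0]$, respectively. Indeed, the upper bounds in the proof are global, and the lower bounds use only such arrays. This covers the positive-orthant latent space of Xie and Xu (2019) when the entries of $X_0$ are bounded away from zero.

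**Example** (Erdős–Rényi graph). If $P_{ij}=p$, then $H_{ij}=(A_{ij}-p)/\{np(1-p)\}^{1/2}$. Theorem 1 identifies the likelihood ratio against all two-dimensional models with the eigenvalue underlying the test of Bickel and Sarkar (2016). In general, $H$ differs from the matrix of entrywise standardized residuals. The likelihood divides each residual by its variance and then equalizes the row sums of the variances.

**Proof sketch for Theorem 1.** There are three steps.

1. We locate a global maximizer up to an error $o(n)$ in the likelihood. This uses a version of (2.4) that allows for refitting $X_0$ and for vertices with unusually large coordinates. The extra coordinate must be an almost leading eigenvector of $H$.
2. We show that the terms of apparent size $n^{1/2}$ are about $n^{1/4}$, simultaneously for all almost leading eigenvectors. For symmetric noise this comes from a sign symmetry. We transfer it to Bernoulli noise through a Gaussian integral.
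3. We maximize the remaining quartic function with error $o(n^{1/3})$. It is not concave, since $S$ can have negative eigenvalues. Eigenvalue rigidity gives an error $n^{1/3+\epsilon}$. We remove the excess by magnifying a hypothetical better point until it contradicts that bound.

## 4 Application to Selecting the Dimension

The statistic $\Lambda_d$ involves two nonconvex problems. Under the null, the following procedure gives an equivalent statistic.

**Algorithm 1** (One-step likelihood ratio statistic).

1. Compute the one-step estimator $\widehat X$ of Xie and Xu (2019) in dimension $d$, and put $\widehat P=\widehat X\widehat X^{\mathrm T}$.
2. Compute $\widehat q$ and $\widehat H$ from (2.2) and (2.3), with $\widehat P$ in place of $P$.
3. Output $\widehat\Lambda_d=n\lambda_1(\widehat H)^2/2$.

We need only the following property of $\widehat X$. For some orthogonal matrices $O=O_n$ and some $\omega\ge0$,
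$$\sum_i\Big\|O^{\mathrm T}\widehat x_i-x_{0i}-\Big(\sum_jw_{ij}x_{0j}x_{0j}^{\mathrm T}\Big)^{-1}\sum_{j\ne i}w_{ij}(A_{ij}-P_{ij})x_{0j}\Big\|^2=O_{\mathbb P}\Big(\frac{(\log n)^\omega}{n}\Big). \tag{4.1}$$
Theorem 4 of Xie and Xu (2019) establishes (4.1) for the one-step estimator under its conditions, in the dense case. It implies that the entries of $\widehat P$ lie in $(0,1)$ with probability tending to one.

**Theorem 2.** *Under (2.1) and (4.1), $\widehat\Lambda_d=\Lambda_d+o_{\mathbb P}(n^{1/3})$. In particular, $n^{2/3}\{\lambda_1(\widehat H)-2\}\overset{\mathcal L}{\to}\mathrm{TW}_1$.*

The next result gives the power of the likelihood ratio test and the critical penalty for sequential selection.

**Theorem 3.**

*(a) Suppose $P$ has rank $d+1$ and entries in $[\delta,1-\delta]$. There is $C=C(d,\delta)$ such that, if $\lambda_{d+1}(P)\ge C\sqrt n$, the test based on $\Lambda_d$ has power tending to one.*

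*(b) Suppose (2.1) holds and all entries of $X_0$ are at least $\delta$. Let $\widehat d=\min\{k\ge1:\Lambda_k\le p_n\}$, where $p_n=o(n^2)$ and $(p_n-2n)/(2n^{1/3})\to t\in[-\infty,\infty]$. Then $\mathbb P(\widehat d=d)\to F_1(t)$.*

Among penalties of order $o(n^2)$, consistency therefore holds exactly when $(p_n-2n)/n^{1/3}\to\infty$. Akaike's criterion charges $2(n-k)$ for passing from dimension $k$ to $k+1$. It corresponds to $t=0$, and $F_1(0)\approx0.83$.

## 5 Discussion

The results concern dense graphs, fixed $d$, and one additional dimension. In sparse graphs the spectral edge shifts and the higher-order terms of the likelihood grow, so the range of validity of Theorem 1 remains open. Several additional dimensions would call for a matrix-valued version of Lemma B.1. Theorem 2 is a statement under the null, and we have not studied the power of $\widehat\Lambda_d$. Finally, the proof gives no useful rate of convergence, and we make no claim about accuracy in small graphs.

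---

## Appendix A. Notations and Results on Random Matrices

Constants $c,C$ depend only on $d$, $\delta$ and any constant $K$ named in a statement. Fix a small $\epsilon>0$ and put $M=n^\epsilon$. We write $\widetilde O(b)$ for a quantity bounded by $M^Cb$. Only finitely many such exponents occur, and we choose $\epsilon$ so that every $M^C\le n^{1/1000}$.

"With high probability" (whp) means with probability at least $1-n^{-D}$ for every $D$ and all large $n$. We use unions over polynomially many such events without comment. An array is *bounded* if its entries are $O(1)$.

Let $W$ be $H$ with independent diagonal entries $\pm S_{ii}^{1/2}$ added. Its eigenvalues are $\lambda=\lambda_1\ge\lambda_2\ge\cdots$, with unit eigenvectors $v_k$. Put
$$\mathcal E(u)=u^{\mathrm T}(\lambda I-W)u\ge0.$$
Let $x$ have rows $x_i=q_i^{-1/2}x_{0i}$, and define
$$z=Hx,\qquad \mathcal I_i=\sum_jS_{ij}x_jx_j^{\mathrm T},\qquad a_i^\circ=\mathcal I_i^{-1}z_i,\qquad V=\tfrac12\langle a^\circ,z\rangle .$$
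The eigenvalues of $\mathcal I_i$ are of order one. Whp, $\max_i\|z_i\|\lesssim\log n$, and $\|(c_{ij}H_{ij})\|\lesssim1$ for each bounded deterministic array $(c_{ij})$.

Since $H_{ij}$ takes two values, both of absolute size $\asymp n^{-1/2}$,
$$H_{ij}^2=S_{ij}+n^{-1/2}H'_{ij}\quad(i\ne j),\qquad H'_{ij}=\gamma_{ij}H_{ij}, \tag{A.1}$$
where $\gamma$ is bounded and deterministic.

We have $S_{ij}\ge s_0/n$ for a constant $s_0\in(0,1)$. Hence $S$ contracts the diameter of the entries of a vector by the factor $1-s_0$. It follows that $(I+S)^{-1}$ is bounded on $\ell^\infty$, and so is $(I-S)^{-1}$ on vectors of mean zero.

Extend $w_{ij}$ to a smooth periodic function of $(x_{0i},x_{0j})$, expand it in a Fourier series, and polarize. This gives uniformly bounded deterministic vectors $\psi_k$ with
$$S=n^{-1}\sum_{k=1}^nc_k\psi_k\psi_k^{\mathrm T},\qquad |c_k|\lesssim k^{-2}, \tag{A.2}$$
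up to an entrywise error $O(n^{-20})$, which we suppress. Put $\psi_0=\mathbf 1$, $\omega_0=1$, and $\omega_k=|c_k|$ for $k\ge1$. Define
$$b_i(u)=\sum_jS_{ij}u_jx_j,\qquad N(u)=\sum_iu_i\,b_i(u)^{\mathrm T}a_i^\circ,\qquad B(u)=\sum_ib_i(u)^{\mathrm T}\mathcal I_i^{-1}b_i(u),$$
$$Lu=\Big((\omega_k/n)^{1/2}\sum_i\psi_k(i)u_i\,(x_i,a_i^\circ)\Big)_{0\le k\le n}.$$
By (A.2), $N$ and $B$ are bounded quadratic forms in $Lu$, and $\max_i\|b_i(u)\|\lesssim n^{-1/2}\|Lu\|$. Also $\|L\|_{\mathrm F}\lesssim1$ whp.

We use six published results. The first four apply because $W$ is a generalized Wigner matrix: its entries are independent up to symmetry, centered and $O(n^{-1/2})$, with doubly stochastic variances of order $1/n$.

**(R1)** (Erdős, Yau and Yin, 2012.) The semicircle law holds. Whp, $\|W\|\le3$, $\lambda=2+\widetilde O(n^{-2/3})$, $\|v_1\|_\infty\le M/(2\sqrt n)$, and $\lambda-\lambda_k\gtrsim(k/n)^{2/3}$ for $k\ge n^{1/8}$.

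**(R2)** (Bloemendal et al., 2014.) Let $f,f'$ be deterministic unit vectors, and let $m_{\rm sc}$ be the Stieltjes transform of the semicircle law. For $n^{-1/2}\le\eta\le10$, whp,
$$f^{\mathrm T}(W-2-\mathrm i\eta)^{-1}f'=m_{\rm sc}(2+\mathrm i\eta)f^{\mathrm T}f'+\widetilde O(n^{-1/2}\eta^{-1/4}).$$
Whp, $f^{\mathrm T}(2+\eta-W)^{-1}f\le1.1$ for all $\eta\ge n^{-3/5}$.

**(R3)** (Benigni and Lopatto, 2022.) For a bounded deterministic $f$ of mean zero, whp $\max_{k,l}|v_k^{\mathrm T}\operatorname{diag}(f)v_l|=\widetilde O(n^{-1/2})$. Their statement is for centered indicators of sets, and this form follows by decomposing $f$ into level sets.

**(R4)** (Bourgade et al., 2014.) $n^{2/3}(\lambda-2)\overset{\mathcal L}{\to}\mathrm{TW}_1$.

**(R5)** (Ajanki et al., 2017.) Consider a symmetric matrix with independent centered entries of size $O(n^{-1/2})$ and variances $s_{ij}\asymp1/n$. Suppose the solution of $-1/g_i(\zeta)=\zeta+\sum_js_{ij}g_j(\zeta)$ is uniformly bounded on the upper half-plane. The $g_i$ are Stieltjes transforms of symmetric measures with a common support. Whp, the largest eigenvalue exceeds the right endpoint of that support by at most $\widetilde O(n^{-2/3})$.

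**(R6)** (Bandeira et al., 2023; Brailovskaya and van Handel, 2024; Lehner, 1999.) Let $\Xi$ be a sum of independent centered symmetric matrices of order $n+1$, each of norm $O(n^{-1/2})$. Suppose the covariance matrix of the entries of $\Xi$ has norm $O(1/n)$. Then, uniformly over the choice of a deterministic $Z\succ0$, with probability tending to one,
$$\Xi\preceq Z^{-1}+\mathbb E(\Xi Z\Xi)+o(1)I.$$
The first two papers bound $\lambda_1(\Xi_0+\Xi)$ by its free counterpart, uniformly in the deterministic shift $\Xi_0$. Lehner's inequality bounds that counterpart by $\lambda_1\{\Xi_0+Z^{-1}+\mathbb E(\Xi Z\Xi)\}$.

## Appendix B. Some Technical Lemmas for the Scaled Score Matrix

### B.1 Almost leading eigenvectors

**Lemma B.1.** *(a) There is $c_0>0$ such that, for each deterministic $m$ with $\|m-\mathbf 1\|_\infty\le c_0$, whp*
$$W\preceq\operatorname{diag}(1/m+Sm)+\widetilde O(n^{-2/3})I.$$
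*(b) For each bounded deterministic $f$ with mean $\bar f$, whp, for all $u$,*
$$\big|f^{\mathrm T}u^2-\bar f\|u\|^2\big|\lesssim\|u\|\{\mathcal E(u)+\widetilde O(n^{-2/3})\|u\|^2\}^{1/2},\qquad
(f^{\mathrm T}u)^2\lesssim n\{\mathcal E(u)+n^{-3/5}\|u\|^2\}.$$

*Proof.* Put $h=(1/m+Sm)/2=\mathbf 1+O(c_0)$. We check the hypotheses of (R5) for the matrix $(W_{ij}/\sqrt{h_ih_j})$. The functions $F_i=-g_i/h_i$ satisfy $F=1/(\zeta h-SF)$.

Iterate this equation from zero. The iterates are power series in $1/\zeta$ whose nonnegative coefficients increase to those of $F$. At $\zeta=2$ all iterates are at most $m$. So the series for $F$ converges there, and the support lies in $[-2,2]$.

For $\operatorname{Im}\zeta>0$, take imaginary parts at an index minimizing $-\operatorname{Im}F_i$. This gives $\min_i|F_i|\le1$. Subtracting two of the equations shows that $D=\max_{i,j}|F_i-F_j|$ satisfies
$$D\le(1+D)^2\{Cc_0|\zeta|+(1-s_0)D\}.$$
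For $|\zeta|$ above a large constant, $D<s_0/4$. For the remaining $\zeta$, the display excludes $D=s_0/4$ if $c_0$ is small. By continuity $D<s_0/4$ everywhere. Hence $F$ is bounded, and (a) follows.

For the first bound in (b), take $m=\mathbf 1+t(I-S)^{-1}(f-\bar f\mathbf 1)$, with $t$ on a fine grid of $[-c,c]$. Then (a) gives
$$t(f^{\mathrm T}u^2-\bar f\|u\|^2)\le\mathcal E(u)+\{Ct^2+\widetilde O(n^{-2/3})\}\|u\|^2.$$
Optimize over $t$. The second bound follows from (R2) and Cauchy–Schwarz. ∎

**Lemma B.2.** *Whp, every $u$ with $\|u\|^2\le Kn$ can be written as $u^\flat+u^\sharp$, with disjoint supports, where*
$$\|u^\flat\|_\infty\lesssim\log n,\qquad\|u^\sharp\|^2+\mathcal E(u^\flat)\lesssim\mathcal E(u)+n^{2/5}.$$

*Proof.* Take a dyadic $\eta\in[n^{-3/5},C]$. Whp, $(2+\eta-W)^{-1}$ is positive definite, with norm at most $2/\eta$ and diagonal entries at most $1.1$. These properties pass to the resolvent $G$ of every principal minor.

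Fix a set $U$ of size $\lceil n\eta/\log^2n\rceil$ and a unit vector $f\in\mathbb R^U$. Condition on the minor indexed by $U^c$, and suppose its resolvent has these properties. The vector $y=W_{U^cU}f$ has independent coordinates with sub-Gaussian norms $O(n^{-1/2})$. Moreover, $\mathbb E\,y^{\mathrm T}Gy\le1.1$ and $\|G\|_{\mathrm F}^2\lesssim n/\eta$. By the Hanson–Wright and Hoeffding inequalities,
$$y^{\mathrm T}Gy\le1.2,\qquad|f^{\mathrm T}W_{UU}f|\le0.1,$$
except with probability $4e^{-cn\eta}$.

A union over $U$ and a fine net of $f$ costs $\exp(Cn\eta/\log n)$. Hence every Schur complement $2+\eta-W_{UU}-W_{UU^c}GW_{U^cU}$ is at least $I/2$. Therefore
$$\|u_U\|^2\le2u^{\mathrm T}(2+\eta-W)u\lesssim\mathcal E(u)+n\eta .$$
Choose $n\eta\asymp\mathcal E(u)+n^{2/5}$, let $U$ index the largest entries of $|u|$, and let $u^\sharp$ be the restriction of $u$ to $U$. Every other entry has square at most $\|u_U\|^2/|U|\lesssim\log^2n$. Finally, $\mathcal E(u^\flat)\lesssim\mathcal E(u)+\|u^\sharp\|^2$. ∎

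Let $\Pi_\kappa$ project onto the eigenvectors with $\lambda_k\ge2-\kappa$, and put
$$\Sigma(\kappa)=\sum_{\lambda_k\ge2-\kappa}\frac{\|Lv_k\|^2}{\lambda-\lambda_k+n^{-2/3}}.$$
If $|\phi|\le1$ and $\phi$ vanishes below $2-\kappa$, Cauchy–Schwarz gives
$$\|L\phi(W)u\|^2\le\Sigma(\kappa)\{\mathcal E(u)+n^{-2/3}\|u\|^2\}. \tag{B.1}$$

**Lemma B.3.** *With expectations restricted to the event in (R1):*

*(a) $\limsup_n\mathbb E\,\Sigma(\kappa)\lesssim\sqrt\kappa$ for $0<\kappa\le5$.*

*(b) For every continuous $\phi$,*
$$\lim_{\eta\downarrow0}\limsup_n\sum_k\omega_k\,\mathbb E\|L\phi(W)\operatorname{diag}(\psi_k)\Pi_\eta\|_{\mathrm F}^2=0.$$

*Proof.* Replacing $z$ by $Wx$ changes $L$ by $O(n^{-1/2})$ in Frobenius norm, which affects neither claim. Apart from its weight, each row of $L$ is then a sum of boundedly many vectors $f$ or $y=\operatorname{diag}(h)Wf$. Here $h$ and $\sqrt nf$ are bounded and deterministic.

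(a) Let $G=(W-2-\mathrm i\eta)^{-1}$ and $m=m_{\rm sc}(2+\mathrm i\eta)$. Let $\Psi$ be the error bound in (R2), and put $\tilde f=f\circ Sh$. For $v\in\{y,\tilde f\}$, write
$$y^{\mathrm T}Gv=\sum_{i,j}f_ih_jW_{ij}(Gv)_j.$$
Apply the Taylor formula
$$\mathbb E\,W_{ij}F=S_{ij}\mathbb E\,\partial_{ij}F+O(n^{-3/2}\mathbb E\sup|\partial_{ij}^2F|)$$
to $F=(Gv)_j$. The supremum is over values $O(n^{-1/2})$ of that entry. For $i\ne j$,
$$\partial_{ij}F=-G_{ji}(Gv)_j-G_{jj}(Gv)_i+\mathbb 1(v=y)(G_{ji}h_if_j+G_{jj}h_jf_i).$$
For $i=j$ the right side is halved.

The entries of $G$ are bounded whp. So the resolvent identity bounds $\sup|\partial^2_{ij}F|$ by $C\{|(Gv)_i|+|(Gv)_j|+n^{-1/2}\}$. Exceptional events are negligible because $\|G\|\le1/\eta$. Substituting $G_{ij}=m\mathbb 1(i=j)+O(\Psi)$ gives
$$\mathbb E\,y^{\mathrm T}Gv=-m\,\mathbb E\,\tilde f^{\mathrm T}Gv+\mathbb 1(v=y)\,m\,(f^2)^{\mathrm T}Sh^2+O\{\Psi(1+\mathbb E\|Gv\|)\}.$$

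Use this for both choices of $v$, and apply (R2) to $\tilde f^{\mathrm T}G\tilde f$. The main term of $\mathbb E\,y^{\mathrm T}Gy$ is a bounded real combination of $m$ and $m^3$, with imaginary part $O(\sqrt\eta)$. Since $\|Gv\|^2=\eta^{-1}\operatorname{Im}v^{\mathrm T}Gv$, Young's inequality yields
$$\mathbb E\operatorname{Im}y^{\mathrm T}Gy\lesssim\sqrt\eta+\Psi^2/\eta.$$
Thus
$$\mathbb E\sum_{|\lambda_k-2|\le\eta}(y^{\mathrm T}v_k)^2\lesssim\eta^{3/2}+\widetilde O(n^{-1}\eta^{-1/2}).$$
By (R2) the same holds for $f$. The window $\eta=n^{-1/2}$ contributes $\widetilde O(n^{-1/12})$ to $\mathbb E\Sigma(\kappa)$. Each larger dyadic shell contributes $O(\sqrt\eta)+\widetilde O(n^{-1}\eta^{-3/2})$. Summing proves (a).

(b) By uniform approximation, take $\phi$ to be a polynomial. Choose a polynomial $p$ with $p^2\ge1$ on $[2-\eta,3]$. It suffices to bound $\mathbb E f^{\mathrm T}R^{\mathrm T}p(W)^2Rf$, where $R$ is a fixed polynomial in $W$ and bounded diagonal matrices.

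Each off-diagonal entry of such a polynomial has expectation $O(n^{-3/2})$. Indeed, a contributing walk of length $l$ between distinct endpoints uses every edge at least twice, and some edge at least three times. It therefore has at most $(l-3)/2$ free vertices. So the off-diagonal entries contribute $o(1)$.

The diagonal entries contribute at most $Cn^{-1}\mathbb E\operatorname{tr}p(W)^2+o(1)$, with $C$ independent of $p$. By the semicircle law, this can be made arbitrarily small as $\eta\downarrow0$. ∎

### B.2 Cancellation of the higher-order terms

In the next lemma, $(c_{ij})$ is any bounded deterministic array, and $z,z'$ denote any two columns of $Hx$, possibly equal.

**Lemma B.4.** *Let $r(u)$ be one of*
$$r_1=\sum c_{ij}H_{ij}u_i^2u_j^2,\qquad r_2=\sum c_{ij}H_{ij}z_iu_iu_j,\qquad r_3=\frac1n\sum c_{ij}u_i^3u_j^3,\qquad r_4=\frac1n\sum c_{ij}z_iu_i^2u_j^2,$$
$$r_5=\frac1n\sum c_{ij}z_iz'_ju_iu_j,\qquad r_6=\frac1n\sum c_{ij}z_iz'_iu_iu_j,\qquad r_7=\sqrt n\sum W_{ii}u_i^2 .$$
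*Whp, $|r(u)|\le\widetilde O\{n^{3/4}+n^{1/4}\mathcal E(u)\}$ for all $u$ with $\|u\|_\infty\le M$.*

*Proof.* For $r_6$, apply the second bound of Lemma B.1(b) to each row of $(c_{ij})$.

For the other forms, let $\chi_t$ be a smooth odd function that is the identity on $[-t,t]$, satisfies $|\chi_t(s)|\le\min(|s|,2t)$, and has three uniformly bounded derivatives. Form $\hat r$ from $r$ by applying $\chi_M$ to each $z_i$ and $z_i'$. In $r_2$, also apply $\chi_{n^{1/4}}$ to each inner sum $\sum_jc_{ij}H_{ij}u_j$.

On the cube $\mathcal U=[-2M,2M]^n$, the squares of these inner sums add up to $\widetilde O(n)$ whp. Hence $|r-\hat r|=\widetilde O(n^{3/4})$ there.

Put $\mathcal L=(2+Cn^{-1/2})I-H$, with $C$ so large that $\mathcal L\succeq(2+n^{-1/2})I-W$. For $\tau=\pm n^{-1/4}M^{-C'}$ with $C'$ large, define
$$F(H)=\log\frac{\int_{\mathcal U}\exp\{-g^{\mathrm T}\mathcal Lg/2+\tau\hat r(g)\}\,dg}{\int_{\mathcal U}\exp(-g^{\mathrm T}\mathcal Lg/2)\,dg}.$$
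We first show that, whp,
$$F(H)\le\widetilde O(\sqrt n). \tag{B.2}$$
For $r_7$, this follows by averaging $e^F$ over the diagonal signs and using Markov's inequality. For $r_1,\dots,r_5$ we use two steps.

*Step 1: symmetric entries.* Suppose temporarily that $H_{ij}=\pm S_{ij}^{1/2}$ with fair signs. For an independent uniform $s\in\{\pm1\}^n$, the matrix $H^s=(s_is_jH_{ij})$ has the law of $H$. In $F(H^s)$, substitute $s\circ g$ for $g$. The quadratic form $g^{\mathrm T}\mathcal Lg$ is then free of $s$.

Whp the truncation of $z$ is inactive, and $\hat r$ becomes $s^{\mathrm T}\Gamma s$. Write $D_f=\operatorname{diag}(f)$, and let $f,f'$ be the relevant columns of $x$. The matrix $\Gamma$ is:

- $D_{g^2}(c\circ H)D_{g^2}$ for $r_1$;
- $n^{-1}D_{g^3}\,c\,D_{g^3}$ for $r_3$;
- $D_hHD_f$ for $r_2$ and $r_4$, where $h$ is free of $s$, $\|h\|_\infty=\widetilde O(n^{1/4})$ and $\|h\|^2=\widetilde O(n)$;
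- $n^{-1}D_fHD_g\,c\,D_gHD_{f'}$ for $r_5$.

In each case, whp and uniformly in $g\in\mathcal U$,
$$\|\Gamma\|=\widetilde O(n^{1/4}),\qquad\|\Gamma\|_{\mathrm F}^2=\widetilde O(n),\qquad\operatorname{tr}\Gamma=\widetilde O(\sqrt n).$$
The Hanson–Wright bound on the moment generating function gives $\log\mathbb E_se^{\tau s^{\mathrm T}\Gamma s}\le\widetilde O(\sqrt n)$. Fubini's theorem and Markov's inequality give (B.2) for symmetric entries. Since $|F|\le n^C$ always, also $\mathbb EF\le\widetilde O(\sqrt n)$.

*Step 2: Bernoulli entries.* Because of the truncations, the first three derivatives of each exponent with respect to one entry $H_{ij}$ are $\widetilde O(1)$. The same is then true of $F$. Replace the symmetric entries by the actual ones, one at a time. Two moments match, so $\mathbb EF$ changes in total by $\widetilde O(n^2\cdot n^{-3/2})$. McDiarmid's inequality gives $F-\mathbb EF=\widetilde O(\sqrt n)$ whp. This proves (B.2).

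*Step 3: from the integral to every $u$.* Let $g$ have law $\mathrm N(0,\mathcal L^{-1})$ conditioned on $\|g\|_\infty\le M$. By (R2), the conditioning event has probability at least $1/2$.

For $|t|\le1$, the law of $g+tu$ is supported on $\mathcal U$. Since $g$ is symmetric, the relative entropy of this law with respect to $\mathrm N(0,\mathcal L^{-1})$ is at most
$$\log2+\tfrac12u^{\mathrm T}\mathcal Lu\le\mathcal E(u)+\widetilde O(\sqrt n).$$
The entropy inequality and (B.2), with both signs of $\tau$, give
$$|\mathbb E_g\,r(g+tu)|\le\widetilde O\{n^{3/4}+n^{1/4}\mathcal E(u)\}.$$
The expectation is a polynomial in $t$ of degree at most six, and one of its coefficients is $r(u)$ because $r$ is homogeneous. The coefficients of such a polynomial are bounded by a constant times its supremum on $[-1,1]$. ∎

### B.3 An inequality with external fields

Give vertex $i$ the label $(x_{0i},q_i)$. Both $x_i$ and $nS_{ij}$ are Lipschitz functions of this label. Call an array *regular* if it is bounded by $K$ and $K$-Lipschitz in the label.

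For fixed $\theta>0$, partition the vertices into boundedly many cells whose labels have diameter at most $\theta$. Call $\mu\in\mathbb R^n$ *simple* if $\|\mu\|^2\le Kn$ and $\mu$ is constant on each cell outside an exceptional set of at most $n^{2/3}$ vertices.

For $\alpha\in\mathbb R^{n\times d}$ and $m\in\mathbb R^n$, put $\mu_{ij}=\mu_j-\alpha_i^{\mathrm T}x_j$ and
$$f_i=\sum_jH_{ij}\mu_{ij},\qquad\tau_i=\sum_jS_{ij}\mu_{ij}^2,\qquad y_j=\sum_iS_{ij}m_i\mu_{ij}.$$

**Lemma B.5.** *Uniformly over simple $\mu,\mu'$, regular $\alpha$ and $m$ with $m_i\ge1/K$, and $\|g\|^2\le Kn$, we have $\mu^{\mathrm T}H\mu'=o_{\mathbb P}(n)$ and*
$$\tfrac12g^{\mathrm T}Hg+g^{\mathrm T}f\le\tfrac12\sum_i\{g_i^2/m_i+m_i(Sg^2)_i+m_i\tau_i\}+g^{\mathrm T}y+o_{\mathbb P}(n).$$
*If $g$ vanishes on the exceptional set of $\mu$ and sums to zero on each cell, then $|g^{\mathrm T}y|\lesssim\theta n$.*

*Proof.* Fix $\mu,\alpha,m$, and apply (R6) to
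$$\Xi=\begin{pmatrix}H&f/\sqrt n\\f^{\mathrm T}/\sqrt n&0\end{pmatrix},\qquad Z=\operatorname{diag}(m,\sqrt n).$$
Its hypotheses hold because the linear map $H\mapsto\Xi$ is bounded in Frobenius norm. Up to $o(1)$ in norm, the blocks of $\mathbb E(\Xi Z\Xi)$ are $\operatorname{diag}(Sm)$, $y/\sqrt n$ and $m^{\mathrm T}\tau/n$. Evaluating at $(g,\sqrt n)$ gives the inequality.

The largest eigenvalue is a convex Lipschitz function of $H$. By Talagrand's inequality, an excess of $tn$ therefore has probability at most $Ce^{-ct^2n}$, for fixed $t>0$ and large $n$. Hoeffding's inequality gives the same tail for $\mu^{\mathrm T}H\mu'$.

At any fixed resolution, the parameters have a net of size $e^{o(n)}$, in the norm $n^{-1/2}\|\cdot\|$ for $\mu,\mu'$ and the supremum norm for $\alpha,m$. When $\|H\|\lesssim1$, all terms divided by $n$ are Lipschitz in these norms. This proves uniformity.

Finally, off the exceptional set, $y_j$ varies within its cell by at most $C\theta(1+|\mu_j|)$. This gives the last claim. ∎

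We use the lemma as follows. Given $u$ with $\|u\|^2\lesssim n$ and an exceptional set, write $u=\mu+g$. Here $\mu=u$ on the exceptional set, and on the rest of each cell $\mu$ is the average of $u$ there. Choose $\alpha_i=\mathcal I_i^{-1}b_i(\mu)$, the weighted least squares coefficient of $\mu$ on $x$. Then
$$\begin{gathered}b_i(u)=b_i(\mu)+O(\theta),\qquad\sum_i\tau_i=\|\mu\|^2-B(\mu),\\ \|\mu\|^2\lesssim n\min_i\tau_i+n^{-1}\|x^{\mathrm T}u\|^2+\theta^2n.\end{gathered} \tag{B.3}$$
The last bound holds because $n\tau_i$ is comparable to the squared distance from $\mu$ to the column space of $x$, and $\|x^{\mathrm T}g\|\lesssim\theta n$.

**Lemma B.6.** *Uniformly over $u\in\mathbb R^n$,*
$$\tfrac12\mathcal E(u)+N(u)\ge c\,\mathcal E(u)-o_{\mathbb P}(1)\|u\|^2,$$
$$\tfrac12\mathcal E(u)+N(u)-B(u)\ge c\,\mathcal E(u)-Cn^{-1}\|x^{\mathrm T}u\|^2-o_{\mathbb P}(1)\|u\|^2.$$

*Proof.* Normalize $\|u\|^2=n$ and use the empty exceptional set. The following relations hold up to $O(\theta n)+o_{\mathbb P}(n)$. Expanding gives
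$$\tfrac12\mathcal E(u)+N(u)=\|\mu\|^2+\tfrac12\mathcal E(g)-g^{\mathrm T}f.$$
Lemma B.5, with $m=\mathbf 1$ and $(\mu,\alpha)$ multiplied by $3/2$, gives $g^{\mathrm T}f\le\frac13\mathcal E(g)+\frac34\sum_i\tau_i$.

By (B.3), the two left sides in the lemma are therefore at least $\frac14\|\mu\|^2+\frac16\mathcal E(g)$ and $\frac14\sum_i\tau_i+\frac16\mathcal E(g)$, respectively. Use $\mathcal E(u)\lesssim\mathcal E(g)+\|\mu\|^2$ and (B.3), and let $\theta\downarrow0$. ∎

## Appendix C. Proof of Theorem 1

### C.1 Expansion of the likelihood

For $Y\in\Theta_{d+1}$, write $y_i=q_i^{1/2}(x_i+n^{-1/2}a_i,\ n^{-1/4}u_i)$. The model $\Theta_d$ corresponds to $u=0$. Then
$$\ell(u,a):=\ell_A(Y)-\ell_A(X_0)=\sum_{i<j}\log(1+H_{ij}\Delta_{ij}),$$
where
$$\Delta=\bar\Delta+n^{-1/2}aa^{\mathrm T},\qquad\bar\Delta=uu^{\mathrm T}+ax^{\mathrm T}+xa^{\mathrm T}.$$
The matrix $\Delta$ has bounded rank and entries $O(\sqrt n)$. Since $\log(1+t)\le t-ct^2$ on $[-1,C]$, whp
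$$\ell(u,a)\le C\|\Delta\|_{\mathrm F}-cn^{-1}\|\Delta\|_{\mathrm F}^2+Cn. \tag{C.1}$$
Thus $\|\Delta\|_{\mathrm F}\lesssim n$ at a maximizer in either model.

Rotate $\widetilde Y=\operatorname{diag}(q)^{-1/2}Y$ to be closest to $Z=[x,0]$, or to $Z=x$ in the smaller model. Put $D=\widetilde Y-Z$. Then $Z^{\mathrm T}\widetilde Y$ is symmetric and positive semidefinite, and
$$n^{-1}\|\Delta\|_{\mathrm F}^2=2\operatorname{tr}(Z^{\mathrm T}\widetilde YD^{\mathrm T}D)+2\|Z^{\mathrm T}D+\tfrac12D^{\mathrm T}D\|_{\mathrm F}^2+\tfrac12\|D^{\mathrm T}D\|_{\mathrm F}^2 .$$
Hence $\|DD^{\mathrm T}\|_{\mathrm F}\lesssim\sqrt n$, and then $\|ax^{\mathrm T}+xa^{\mathrm T}\|_{\mathrm F}\lesssim n$. Together with $\|y_i\|\le1$, this shows that the maximizers may be taken to satisfy
$$x^{\mathrm T}u=0,\qquad x^{\mathrm T}a\text{ symmetric},\qquad\|u\|^2+\|a\|^2\lesssim n,\qquad\|u\|_\infty\lesssim n^{1/4}. \tag{C.2}$$

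Define
$$\Phi(u)=\tfrac12u^{\mathrm T}Wu-\tfrac14(u^2)^{\mathrm T}Su^2,\qquad Q(u,a)=\tfrac12u^{\mathrm T}Wu+\langle a,z\rangle-\tfrac14\sum_{i,j}S_{ij}\bar\Delta_{ij}^2,$$
and the seminorm
$$[a]^2=n^{-1}\sum_k\omega_k\Big\|\sum_i\psi_k(i)x_ia_i^{\mathrm T}\Big\|_{\mathrm F}^2\lesssim\|a\|^2.$$
Each inner sum for $a=a^\circ$ is a linear form in $H$ with bounded coefficients. So $[a^\circ]=O_{\mathbb P}(1)$.

**Lemma C.1.** *Put $b_i=b_i(u)$ and $a_i^*=a_i^\circ-u_i\mathcal I_i^{-1}b_i$. If $x^{\mathrm T}a$ is symmetric, then*
$$Q(u,a)\le V+\Phi(u)-N(u)+\tfrac12\sum_iu_i^2\,b_i^{\mathrm T}\mathcal I_i^{-1}b_i-c\|a-a^*\|^2+C[a^*]^2.$$
*Also $Q(u,a^\circ)=V+\Phi(u)-N(u)+O_{\mathbb P}(1)$.*

*Proof.* Let $(\mathcal Ia)_i=\mathcal I_ia_i$ and $(\mathcal Ka)_i=\sum_jS_{ij}x_jx_i^{\mathrm T}a_j$. By (A.2), $|\langle a,\mathcal Ka'\rangle|\le[a][a']$. With $e=a-a^*$,
$$\begin{aligned}Q(u,a)-\Phi(u)&=\langle a,\mathcal Ia^*\rangle-\tfrac12\langle a,(\mathcal I+\mathcal K)a\rangle\\
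&=\tfrac12\langle a^*,(\mathcal I-\mathcal K)a^*\rangle-\langle e,\mathcal Ka^*\rangle-\tfrac12\langle e,(\mathcal I+\mathcal K)e\rangle.\end{aligned}$$
The antisymmetric part of $x^{\mathrm T}e$ is that of $-x^{\mathrm T}a^*$. Therefore
$$\langle e,(\mathcal I+\mathcal K)e\rangle\gtrsim n^{-1}\|ex^{\mathrm T}+xe^{\mathrm T}\|_{\mathrm F}^2\ge c\|e\|^2-C[a^*]^2.$$
Young's inequality and expansion of $\langle a^*,\mathcal Ia^*\rangle$ give the first claim. The second follows from the first line of the expansion. ∎

**Lemma C.2.** *Let $R=\ell-Q$ and $R^\circ=R(0,a^\circ)$. Whp, $R^\circ=\widetilde O(\sqrt n)$ and the following hold.*

*(a) If $\|u\|_\infty\le M$, then $(u,a^\circ)$ is feasible and $R(u,a^\circ)=R^\circ+\widetilde O\{n^{1/4}+n^{-1/4}\mathcal E(u)\}$.*

*(b) If $(u,a)$ is feasible and satisfies (C.2), and $\mathcal C=\mathcal E(u)+\|a-a^\circ\|^2+n^{2/5}$, then*
$$R(u,a)\le R^\circ+\widetilde O(n^{1/4}+n^{-1/4}\mathcal C)+Cn^{-1/2}\mathcal C^{3/2}.$$

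*Proof.* We use repeatedly that $|\langle c\circ H,\Gamma\rangle|\lesssim\|\Gamma\|_{\mathrm F}$ when $\Gamma$ has bounded rank.

(a) The entries of $\Delta$ are $\widetilde O(1)$, which gives feasibility. Taylor expansion and (A.1) give
$$R(u,a^\circ)=\frac1{\sqrt n}\sum_{i<j}\Big\{(H_{ij}-S_{ij}\bar\Delta_{ij})a_i^{\circ\mathrm T}a_j^\circ-\tfrac12H'_{ij}\bar\Delta_{ij}^2+\tfrac13\gamma_{ij}S_{ij}\bar\Delta_{ij}^3\Big\}-\tfrac12\sum_iW_{ii}u_i^2+\widetilde O(1).$$
The terms free of $u$ are $\widetilde O(\sqrt n)$. The others are $n^{-1/2}$ times a sum of boundedly many forms from Lemma B.4.

(b) We have $\log(1+t)\le t-t^2/2+t^3/3$ for $t\ge-1$. Hence $R\le R_1+R_2+R_3$, where
$$R_1=\sum_{i<j}(H_{ij}\Delta_{ij}-\tfrac12S_{ij}\Delta_{ij}^2)-Q,\qquad R_2=-\frac{\langle H',\Delta\circ\Delta\rangle}{4\sqrt n},\qquad R_3=\tfrac13\sum_{i<j}H_{ij}^3\Delta_{ij}^3.$$
Take $u^\flat,u^\sharp$ from Lemma B.2. At $(u^\flat,a^\circ)$ the inequality is an equality up to $\widetilde O(1)$, and (a) applies. It remains to bound the change of each $R_l$ between that point and $(u,a)$.

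Put $e=a-a^\circ$, $h_i=(u_i^\sharp,e_i)$ and $f_j=(u_j^\flat,x_j+n^{-1/2}a_j^\circ)$. Then $\|h\|^2\lesssim\mathcal C\lesssim n$. The change in $\Delta$ is
$$D=hf^{\mathrm T}+fh^{\mathrm T}+D',\qquad D'=u^\sharp u^{\sharp\mathrm T}+n^{-1/2}ee^{\mathrm T},$$
with $\|D\|_{\mathrm F}\lesssim\sqrt{n\mathcal C}$ and $\|D'\|_{\mathrm F}\lesssim\mathcal C$.

*The term $R_1$.* Its parts involving $n^{-1/2}aa^{\mathrm T}$ are $O(1)$-Lipschitz on the ball in (C.2), so they change by $O(\sqrt{\mathcal C})$. Its diagonal parts change by $\widetilde O(1)+O(n^{-1/2}\mathcal C+\mathcal C^2/n)$.

*The term $R_3$.* Its change is at most $\widetilde O(n^{-3/2})\sum|D_{ij}|+Cn^{-3/2}\sum|D_{ij}|^3$. We have
$$|D_{ij}|\lesssim\|e_i\|+\|e_j\|+(|u_i^\sharp|+|u_j^\sharp|)\log n+|u_i^\sharp u_j^\sharp|,\qquad\|u^\sharp\|_\infty\lesssim n^{1/4}.$$
So the change is at most $\widetilde O(\sqrt{\mathcal C}+n^{-1/4}\mathcal C)+C(n^{-1/2}\mathcal C^{3/2}+\mathcal C^2/n)$.

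*The term $R_2$.* The part linear in $D$ is $\widetilde O(\sqrt{\mathcal C})$. In $D\circ D$, the terms containing $D'$ contribute $O(n^{-1/2}\mathcal C^{3/2})$, because $|H'_{ij}|\lesssim n^{-1/2}$. The product of $hf^{\mathrm T}$ with $fh^{\mathrm T}$ contributes $\widetilde O(n^{-1/2}\mathcal C)$. What remains is at most
$$C\,\mathcal C\max_i\Big\|n^{-1/2}\sum_jH'_{ij}f_jf_j^{\mathrm T}\Big\|.$$
To bound the maximum, resample row and column $i$ of $W$. This changes $\mathcal E(u^\flat)$ by $\widetilde O(\sqrt n)$. The resampled matrix is independent of the bounded vector $(\sqrt nH'_{ij})_j$. Apply Lemma B.1(b) to the terms containing $u^\flat$, and Hoeffding's inequality to the means. The maximum is then $O(\sqrt{\mathcal C/n})+\widetilde O(n^{-1/4})$.

Finally, $\sqrt{\mathcal C}\le n^{1/4}+n^{-1/4}\mathcal C$ and $\mathcal C^2/n\lesssim n^{-1/2}\mathcal C^{3/2}$. ∎

With $\rho=\rho(u)=u^2-\lambda\mathbf 1$, double stochasticity gives
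$$\Phi(u)=\tfrac14n\lambda^2-J(u),\qquad J(u)=\tfrac12\mathcal E(u)+\tfrac14\rho^{\mathrm T}S\rho.$$
For $u^\circ=\sqrt{n\lambda}\,v_1$, (R3) gives $J(u^\circ)=\widetilde O(1)$. By (B.1) and Lemma B.3(a), $N(u^\circ)=o_{\mathbb P}(n^{1/3})$. Lemmas C.1 and C.2 thus give two feasible values:
$$\ell(0,a^\circ)=V+R^\circ+O_{\mathbb P}(1),\qquad\ell(u^\circ,a^\circ)=V+R^\circ+\tfrac14n\lambda^2+o_{\mathbb P}(n^{1/3}). \tag{C.3}$$
We must show that neither can be improved at order $n^{1/3}$.

### C.2 Location of the global maximizers

**Lemma C.3.** *A maximizer in either model, normalized by (C.2), has $\|a-a^\circ\|^2=o_{\mathbb P}(n)$. In the larger model it also has $\mathcal E(u)=o_{\mathbb P}(n)$ and $\|u\|^2=2n+o_{\mathbb P}(n)$.*

*Proof. Step 1: large coordinates.* Let
$$\mathcal A=\{i:\|a_i\|>n^{2/5}\},\qquad\mathcal B=\{i:|u_i|>n^{1/5}\}.$$
Then $|\mathcal A|\lesssim n^{1/5}$ and $|\mathcal B|\lesssim n^{3/5}$. Let $a'$ be $a$ with the rows in $\mathcal A$ set to zero. Let $Q^{\mathcal B}$ be $Q$ with the terms $S_{ij}\bar\Delta_{ij}^2$ for $i,j\in\mathcal B$ omitted. We claim that
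$$\ell(u,a)\le Q^{\mathcal B}(u,a')-c\|a-a'\|^2+o_{\mathbb P}(n). \tag{C.4}$$
Call a pair *ordinary* if it avoids $\mathcal A$ and is not contained in $\mathcal B$. On ordinary pairs, $|\Delta_{ij}|+|\bar\Delta_{ij}|\lesssim n^{9/20}$. Bound $\log(1+t)$ by $t-(1-o(1))t^2/2$ on ordinary pairs, by $t-ct^2$ on pairs meeting $\mathcal A$, and by $t$ elsewhere.

The total linear term is $\frac12u^{\mathrm T}Wu+\langle a',z\rangle+o(n)$. For $i\in\mathcal A$,
$$n^{-1}\sum_{j\notin\mathcal A}\Delta_{ij}^2\ge c\|a_i\|^2-C\sqrt n.$$
On ordinary pairs, replacing $\Delta$ by $\bar\Delta$ costs $O(\sqrt n)$. Replacing $H_{ij}^2$ by $S_{ij}$ costs $O(n^{19/20})$ by (A.1), because the restriction of $\bar\Delta\circ\bar\Delta$ to these pairs has bounded rank. Finally, the quadratic terms of $Q^{\mathcal B}(u,a')$ on the diagonal or meeting $\mathcal A$ total $O(n^{7/10})$. This proves (C.4).

*Step 2: cell averages.* Decompose $u=\mu+g$ with exceptional set $\mathcal B$, as after Lemma B.5. Decompose $a'=\nu+h$ in the same way. Replacing $S$ and $x$ by cellwise constant approximations changes the quadratic terms by $O(\theta n)$. After this replacement, the four matrices
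$$gg^{\mathrm T},\qquad g\mu^{\mathrm T}+hx^{\mathrm T},\qquad\mu g^{\mathrm T}+xh^{\mathrm T},\qquad\mu\mu^{\mathrm T}+\nu x^{\mathrm T}+x\nu^{\mathrm T}$$
are orthogonal in the weighted inner product. The first three vanish on $\mathcal B\times\mathcal B$. We discard the squared norm of the fourth. Its linear term is $O(\theta n)+o_{\mathbb P}(n)$ by Lemma B.5.

Put $h_i'=h_i+g_i\alpha_i$ and $p=Sg^2$. Up to the same error,
$$Q^{\mathcal B}(u,a')\le\Big\{\langle h',z\rangle-\tfrac12\langle h',\mathcal Ih'\rangle\Big\}+\Big\{\tfrac12g^{\mathrm T}Hg+g^{\mathrm T}f-\sum_ig_i^2\big(\tfrac14p_i+\tfrac12\tau_i\big)\Big\}.$$
The first brace is at most $V$. In the smaller model the second vanishes. There (C.3) and (C.4) give $\|a-a'\|^2=o_{\mathbb P}(n)$ and $Q(0,a)\ge V-o_{\mathbb P}(n)$, and Lemma C.1 finishes the proof.

In the larger model, (C.3) shows that the second brace is at least $n/2$. It is also at most $C\sqrt n\|g\|$. Hence $\|g\|^2\gtrsim n$, and $m=2/(p+\tau)$ is regular, with constants free of $\theta$. With this choice, Lemma B.5 bounds the second brace by
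$$n-\tfrac14\sum_ig_i^2\tau_i+O(\theta n)+o_{\mathbb P}(n).$$
By (B.3), (C.3) and (C.4),
$$\|\mu\|^2+\|a-a'\|^2\lesssim\theta n+o_{\mathbb P}(n).$$
Letting $\theta\downarrow0$ gives $\|u_{\mathcal B}\|^2+\|a-a'\|^2=o_{\mathbb P}(n)$ and $\max_i\|b_i(u)\|=o_{\mathbb P}(1)$. Consequently $Q^{\mathcal B}(u,a')=Q(u,a)+o_{\mathbb P}(n)$, and Lemma C.1 yields
$$\Phi(u)\ge n+c\|a-a^\circ\|^2-o_{\mathbb P}(n). \tag{C.5}$$

*Step 3: the scaling equations.* Now put $m=2/(Su^2)$, which is regular. Write $\mathcal L_m=\operatorname{diag}(1/m+Sm)-W$. By Lemma B.5, $u^{\mathrm T}\mathcal L_{m'}u\ge-o_{\mathbb P}(n)$ for all regular $m'$ bounded away from zero. Identity (2.4), with $W$ in place of $H$, and (C.5) give
$$\|a-a^\circ\|^2=o_{\mathbb P}(n),\qquad u^{\mathrm T}\mathcal L_mu=o_{\mathbb P}(n).$$
Take $m_i'=m_i+t\,m_i^2nS_{ji}$ for small $t$ of either sign. Uniformly in $j$,
$$-o_{\mathbb P}(n)\le u^{\mathrm T}\mathcal L_{m'}u\le2tn\{(Sm)_j-1/m_j\}+Ct^2n+o_{\mathbb P}(n).$$
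Hence $m_j(Sm)_j=1+o_{\mathbb P}(1)$ uniformly in $j$. Let $m_+$, $m_-$ and $\bar m$ be the maximum, minimum and mean of $m$. Then
$$m_+\{s_0\bar m+(1-s_0)m_-\}\le1+o_{\mathbb P}(1),\qquad m_-\{s_0\bar m+(1-s_0)m_+\}\ge1-o_{\mathbb P}(1).$$
Subtracting gives $m_+-m_-=o_{\mathbb P}(1)$, so $\|m-\mathbf 1\|_\infty=o_{\mathbb P}(1)$. Therefore $\|u\|^2=\sum_i2/m_i=2n+o_{\mathbb P}(n)$ and $\mathcal E(u)=o_{\mathbb P}(n)$. ∎

### C.3 Local analysis

Put $T(u)=n^{-1/2}\max_{0\le k\le n}|\psi_k^{\mathrm T}\rho(u)|$. By (A.2), $|\rho^{\mathrm T}S\rho|\lesssim T(u)^2$.

**Lemma C.4.** *There is $\epsilon_0>0$ such that, whp, every $u$ with $\mathcal E(u)+|\|u\|^2-2n|\le\epsilon_0n$ satisfies*
$$J(u)\ge c\{\mathcal E(u)+T(u)^2\}-n^{0.31}.$$

*Proof. Step 1: error $\widetilde O(n^{1/3})$.* Let $S_r$ be the sum of the first $r$ terms in (A.2), where $r$ is a large constant. Let $k$ attain the maximum in $T=T(u)$, and put
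$$\mu=-\tfrac12S_r\rho+\nu,\qquad\nu=c_1n^{-1}(\psi_k^{\mathrm T}\rho)(I+S)^{-1}\psi_k.$$
By Lemma B.1(b), $\|\mu\|_\infty\lesssim T/\sqrt n\lesssim\sqrt{\epsilon_0}$. The vector $\mu$ lies in one of $n+1$ deterministic spaces of dimension at most $r+1$. A net of polynomial size therefore lets us apply Lemma B.1(a) with $m=\mathbf 1+\mu$. This gives
$$\mathcal E(u)\ge\rho^{\mathrm T}(I-S)\mu-(1+C\sqrt{\epsilon_0})\sum_iu_i^2\mu_i^2-\widetilde O(n^{1/3}).$$
Apply Lemma B.1(b) to products of the spanning vectors. This gives $\sum_iu_i^2\mu_i^2=2\|\mu\|^2+O(\sqrt{\epsilon_0}T^2)$, with a constant free of $r$. Replacing $S_r$ by $S$ then costs $O(T^2/r)$. After this replacement,
$$\rho^{\mathrm T}(I-S)\mu-2\|\mu\|^2=-\tfrac12\rho^{\mathrm T}S\rho+\rho^{\mathrm T}(I+S)\nu-2\|\nu\|^2\ge-\tfrac12\rho^{\mathrm T}S\rho+(c_1-Cc_1^2)T^2.$$
Choose $c_1$ small, then $r$ large and $\epsilon_0$ small. We obtain $J\ge cT^2-\widetilde O(n^{1/3})$. Since $\mathcal E\le2J+CT^2$, there is $c_2\in(0,1/4)$ with
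$$J(u)\ge2c_2\{\mathcal E(u)+T(u)^2\}-\widetilde O(n^{1/3}). \tag{C.6}$$

*Step 2: magnification.* Put $J'=J-c_2(\mathcal E+T^2)$, and suppose $J'(u)<0$. By (C.6), $\mathcal E(u)+T(u)^2=\widetilde O(n^{1/3})$.

Write $u=u_++u_-$, where $u_+$ is the projection on the first $\lceil n^{1/8}\rceil$ eigenvectors. By (R1), $\|u_-\|^2=\widetilde O(n^{11/12})$. Let $D$ be the diagonal matrix of any centered $\psi_k$. By (R3), Lemma B.1(b) and the bound on $T$,
$$u_+^{\mathrm T}Du_+=\widetilde O(n^{5/8}),\qquad u_-^{\mathrm T}Du_-=\widetilde O(n^{5/8}),\qquad u_+^{\mathrm T}Du_-=\widetilde O(n^{2/3}).$$
Set $t=n^{1/72}$ and $\tilde u=su_++tu_-$, where $s>0$ is chosen so that $\|\tilde u\|^2-n\lambda=t(\|u\|^2-n\lambda)$. Then $s=1+\widetilde O(n^{-1/18})$, and the preceding bounds give
$$n^{-1/2}\max_k\big|\psi_k^{\mathrm T}\{t^{-1}\rho(\tilde u)-\rho(u)\}\big|=\widetilde O(n^{1/6-1/36}).$$
Also $\mathcal E(\tilde u)\le t^2\mathcal E(u)$, so (C.6) applies to $\tilde u$. Both $\rho^{\mathrm T}S\rho$ and $T^2$ are homogeneous of degree two in $\rho$. Hence
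$$J'(u)\ge t^{-2}J'(\tilde u)-\widetilde O(n^{1/3-1/36})\ge-\widetilde O(n^{11/36})\ge-n^{0.31}.\qquad∎$$

It remains to combine Lemmas C.4 and B.6. Each uses up most of $\mathcal E$, so we show that they act on different parts of $u$.

**Lemma C.5.** *Let $u$ be any random vector with $x^{\mathrm T}u=0$, $\mathcal E(u)=o_{\mathbb P}(n)$ and $\|u\|^2=2n+o_{\mathbb P}(n)$. Put $\mathcal E_+=\mathcal E(u)+n^{1/3}$. Then*
$$\|Lu\|^2=O_{\mathbb P}(\mathcal E_+),\qquad J(u)+N(u)-B(u)\ge c\,\mathcal E(u)-o_{\mathbb P}(\mathcal E_+).$$

*Proof.* The first claim follows from (B.1) and Lemma B.3(a) with $\kappa=5$.

Fix small $\kappa,\sigma>0$. Let $\phi$ be a continuous function with values in $[0,1]$, equal to one below $2-\kappa$ and to zero above $2-\kappa/2$. Put $G=\phi(W)(\lambda-W)^{-1}$.

Project $(\lambda-W)^{1/2}u$ onto the right singular vectors of $LG(\lambda-W)^{1/2}$ with singular values at least $\sigma$. The projection equals $(\lambda-W)^{1/2}u''$, where
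$$u''=GL^{\mathrm T}\alpha,\qquad\|\alpha\|\le\mathcal E(u)^{1/2}/\sigma.$$
With $u'=u-u''$,
$$\mathcal E(u)=\mathcal E(u')+\mathcal E(u''),\qquad\|u''\|^2\lesssim\mathcal E(u)/\kappa,\qquad\|L\phi(W)u'\|^2\le\sigma^2\mathcal E(u).$$
Applying (B.1) to $1-\phi$ gives
$$\|Lu'\|^2\lesssim\{\sigma^2+\Sigma(\kappa)\}\mathcal E_+. \tag{C.7}$$

Next we show that $u''$ barely affects $\rho^{\mathrm T}S\rho$. Let $D_k=\operatorname{diag}(\psi_k)$. For fixed $\eta>0$,
$$|u^{\mathrm T}D_ku''|\le\|\alpha\|\Big\{\|LGD_k\Pi_\eta\|_{\mathrm F}\|u\|+C\kappa^{-1}\sqrt{\mathcal E(u)/\eta}\Big\}.$$
Replacing $\lambda$ by $2$ changes $G$ by $o(1)$ in norm. So Lemma B.3(b), with $\eta\downarrow0$, shows that
$$n^{-1}\sum_k\omega_k(u^{\mathrm T}D_ku'')^2=o_{\mathbb P}(1)\mathcal E(u).$$
Also $n^{-1}\|u''\|^4=o_{\mathbb P}(1)\mathcal E(u)$. Since $\rho(u)-\rho(u')=2u\circ u''-(u'')^2$, it follows that
$$J(u)\ge J(u')+\tfrac12\mathcal E(u'')-o_{\mathbb P}(1)\{T(u')^2+\mathcal E(u)\}.$$

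Apply Lemma C.4 to $u'$ and Lemma B.6 to $u''$, noting that $n^{-1}\|x^{\mathrm T}u''\|^2=n^{-1}\|x^{\mathrm T}u'\|^2\le\|Lu'\|^2$. Because $N-B$ is a bounded quadratic form in $Lu$, we get
$$J(u)+N(u)-B(u)\ge c\,\mathcal E(u)-C(\|Lu\|+\|Lu'\|)\|Lu'\|-o_{\mathbb P}(\mathcal E_+).$$
The constants $c,C$ do not depend on $\kappa$ or $\sigma$. Use (C.7) and Lemma B.3(a), and let $\kappa,\sigma\downarrow0$. ∎

### C.4 Completion of the proof

Let $(u,a)$ be a maximizer in the larger model, normalized by (C.2). By Lemma C.3, Lemma C.5 applies to $u$. By (A.2),
$$b_i(u)=\sum_k\psi_k(i)\beta_k,\qquad\text{where}\quad\sum_k\|\beta_k\|\lesssim n^{-1/2}\|Lu\|.$$
By Lemma B.1(b), $f^{\mathrm T}u$ and $f^{\mathrm T}(u^2-2\cdot\mathbf 1)$ are $o_{\mathbb P}(n)$, simultaneously for polynomially many bounded deterministic $f$. Expanding each $b_i$ therefore gives
$$\tfrac12\sum_iu_i^2\,b_i^{\mathrm T}\mathcal I_i^{-1}b_i=B(u)+o_{\mathbb P}(1)\|Lu\|^2,\qquad[a^*-a^\circ]=o_{\mathbb P}(1)\|Lu\|.$$
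Also $\|a^*-a^\circ\|\lesssim\|Lu\|$. Lemmas C.1 and C.5 yield
$$Q(u,a)\le V+\tfrac14n\lambda^2-c\{\mathcal E(u)+\|a-a^*\|^2\}+o_{\mathbb P}(\mathcal E_+).$$
In Lemma C.2(b), $\mathcal C=o_{\mathbb P}(n)$, and the term $n^{2/5}$ in $\mathcal C$ contributes $o(n^{1/3})$ to the bound. Hence
$$R(u,a)\le R^\circ+o_{\mathbb P}(\mathcal E_++\|a-a^*\|^2).$$
Adding the two inequalities gives
$$\ell(u,a)\le V+R^\circ+\tfrac14n\lambda^2+o_{\mathbb P}(n^{1/3}).$$
In the smaller model, Lemmas C.1–C.3 with $u=0$ give $\ell(0,a)\le V+R^\circ+o_{\mathbb P}(n^{1/3})$. Together with (C.3), these bounds prove
$$\Lambda_d=\tfrac12n\lambda^2+o_{\mathbb P}(n^{1/3}). \tag{C.8}$$
The limit law follows from (R4).

Finally, for $\|u\|^2=n$, Lemma B.2 and the form $r_7$ give
$$u^{\mathrm T}Hu=n\lambda-\mathcal E(u)+\widetilde O\{n^{1/4}+n^{-1/4}\mathcal E(u)\}.$$
Thus $\lambda_1(H)=\lambda+\widetilde O(n^{-3/4})$, which completes the proof. ∎

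## Appendix D. Proofs of Theorems 2 and 3

### D.1 Proof of Theorem 2

In the coordinates of Section C.1, (4.1) says that $\widehat XO$ corresponds to $(0,a^\circ+e)$, with $\|e\|\le M$ with probability tending to one. We work on this event.

Put $a=a^\circ+e$ and $\Gamma=ax^{\mathrm T}+xa^{\mathrm T}$. Then $\Delta=\Gamma+n^{-1/2}aa^{\mathrm T}$ has entries $\widetilde O(1)$. With $s_i=\log(\widehat q_i/q_i)$, direct calculation gives
$$\widehat H_{ij}=e^{(s_i+s_j)/2}\frac{H_{ij}}{1+H_{ij}\Delta_{ij}}. \tag{D.1}$$

We first expand $s$. For a bounded deterministic array $(c_{ij})$,
$$\widehat w_{ij}/w_{ij}=1+n^{-1/2}c_{ij}\Gamma_{ij}+\widetilde O(n^{-1}).$$
The scaling equations are $\sum_jS_{ij}(\widehat w_{ij}/w_{ij})e^{s_i+s_j}=1$. The inverse function theorem in $\ell^\infty$ and the uniqueness of the scaling give
$$s=-(I+S)^{-1}t+\widetilde O(n^{-1}),\qquad t_i=n^{-1/2}\sum_jS_{ij}c_{ij}\Gamma_{ij}.$$
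For bounded deterministic $f$, Hoeffding's inequality and $\|e\|\le M$ give $n^{-1}\sum_jf_ja_j=\widetilde O(n^{-1/2})$. Hence $t_i=n^{-1/2}h_i^{\mathrm T}a_i+\widetilde O(n^{-1})$ for bounded deterministic $h_i$, and $\|St\|_\infty=\widetilde O(n^{-1})$. Therefore
$$s_i=-n^{-1/2}h_i^{\mathrm T}a_i+\widetilde O(n^{-1}).$$

Expand (D.1) using (A.1). Up to $\widetilde O(n^{-1})$ in spectral norm,
$$\widehat H_{ij}=\Big(1+\frac{s_i+s_j}2\Big)(H_{ij}-S_{ij}\Gamma_{ij})+n^{-1/2}\big(\gamma_{ij}S_{ij}\Gamma_{ij}^2-H'_{ij}\Gamma_{ij}-S_{ij}a_i^{\mathrm T}a_j\big).$$
Indeed, each omitted term is either entrywise $\widetilde O(n^{-2})$, or a sum of boundedly many matrices $n^{-1}D_1(c\circ H)D_2$ with $D_1,D_2$ diagonal of norm $\widetilde O(1)$.

Write
$$u^{\mathrm T}\widehat Hu=u^{\mathrm T}Wu-2N(u)+u^{\mathrm T}Eu,$$
where $\|E\|=\widetilde O(n^{-1/2})$. Let $\|u\|^2=n$ and $\mathcal C=\mathcal E(u)+n^{2/5}$. Replacing $u$ by $u^\flat$ changes $u^{\mathrm T}Eu$ by $\widetilde O(\sqrt{\mathcal C})$. At $u^\flat$ there are three kinds of terms:

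- The terms free of $e$ are $n^{-1/2}$ times forms $r_2,r_5,r_6,r_7$.
- The term $\sum_iu_i^\flat e_i^{\mathrm T}b_i(u^\flat)$ is $\widetilde O(\sqrt{\mathcal C})$ by Lemma B.1(b).
- All other terms are $\widetilde O(1)$.

Thus $u^{\mathrm T}Eu=\widetilde O\{n^{1/4}+n^{-1/4}\mathcal E(u)\}$, uniformly in $u$.

Apply the first bound of Lemma B.6 to $(I-\Pi_\kappa)u$, whose squared norm is $O(\mathcal E(u)/\kappa)$. Apply (B.1) to $\Pi_\kappa u$, and let $\kappa\downarrow0$. Uniformly over $\|u\|^2=n$,
$$\mathcal E(u)+2N(u)\ge c\,\mathcal E(u)-o_{\mathbb P}(n^{1/3}).$$
Hence $n\lambda_1(\widehat H)\le n\lambda+o_{\mathbb P}(n^{1/3})$. Taking $u=\sqrt n\,v_1$ gives the reverse inequality. Now use (C.8) and (R4). ∎

### D.2 Proof of Theorem 3

(a) Inequality (C.1) uses only the bounds on the rank and the entries of $P$. For every $Y\in\Theta_d$, the Eckart–Young theorem gives $\|\Delta\|_{\mathrm F}\gtrsim\sqrt n\,\lambda_{d+1}(P)$. For large $C$, the log-likelihood of every such $Y$ is therefore at least $2n$ below that of the true parameter, whp. The true parameter belongs to $\Theta_{d+1}$, so $\Lambda_d\ge4n$.

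(b) By Theorem 1, it suffices to show that $\Lambda_k\gtrsim n^2$ whp for $1\le k<d$. Let $Y$ maximize the likelihood over $\Theta_k$. For a small $t>0$ and $1\le l\le d$, define $Y^{(l)}$ by
$$y_i^{(l)}=\Big(\sqrt{1-th_{il}}\;y_i,\ \sqrt{td}\;x_{0il}\Big),\qquad h_{il}=d\,x_{0il}^2+1-\|x_{0i}\|^2.$$
For a given pair, let $\pi$, $\pi^{(l)}$ and $\pi^0$ be the probabilities of the observed outcome under $Y$, $Y^{(l)}$ and $X_0$. The assumptions and the arithmetic–geometric mean inequality give, for either outcome,
$$\pi^{(l)}\ge(1-Ct)\pi+ct,\qquad|\pi^{(l)}-\pi|\le Ct,\qquad d^{-1}\sum_l\pi^{(l)}=\pi+t(\pi^0-\pi)+O(t^2).$$
The first inequality also holds on the diagonal, so $Y^{(l)}\in\Theta_{k+1}$.

If $\pi$ is below a small constant, then $\log(\pi^{(l)}/\pi)\ge2t$. Otherwise, Taylor expansion shows that the average of this logarithm over $l$ is at least $t(\pi^0/\pi-1)-Ct^2$. In both cases,
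$$d^{-1}\sum_l\log\frac{\pi^{(l)}}\pi\ge t\Big\{1-\frac\pi{\pi^0}+(\pi-\pi^0)^2\Big\}-Ct^2.$$
Now sum over pairs. We have $\sum(\pi/\pi^0-1)=\frac12\langle H,\Delta\rangle=O(n^{3/2})$ whp. By (2.1) and the Eckart–Young theorem, $\sum(\pi-\pi^0)^2\gtrsim n^2$. For a sufficiently small constant $t$, some $Y^{(l)}$ therefore improves the log-likelihood by $cn^2$. ∎
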